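# Revision Does Not Give Constant-Round Sampling of All Context-Free Languages in AC⁰ Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model (DLM) with revision can overwrite its earlier tokens. With $\mathsf{AC}^0$ computation per round, two rounds suffice to sample a nearly uniform word of any regular language, even one that $\mathsf{AC}^0$ cannot recognize. We show that this fails for context-free languages. For every error tolerance $\epsilon<1$, we construct a binary context-free language whose uniform length-$n$ word cannot be sampled within total variation distance $\epsilon$ by circuits of constant depth $d$ and size $\exp(n^{c/d})$, for some $c>0$. For sufficiently small constant $\epsilon$, the language is linear. Hence an $\mathsf{AC}^0$ DLM needs $\Omega(\log n/\log\log n)$ rounds, even with revision and polynomially many chain-of-thought (CoT) positions. We also give a linear language whose input–output pairs take $\Theta(\log n/\log\log n)$ rounds to sample exactly with polynomial CoT, with or without revision. The main proof uses ambiguity: shallow circuits cannot reproduce the frequency with which the blocks of a uniform word have a unique parse.

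## 1 Introduction

Generating a word can take less depth than recognizing it. Parity is outside $\mathsf{AC}^0$, yet a DLM with revision samples a uniform even-parity word in two rounds (Jiang et al., 2026). Anonymous (2026) extends this phenomenon to every binary regular language $L$, for both of the distributions

$$\mathrm{Word}_{L,n}=\mathrm{Unif}(L\cap\{0,1\}^n),\qquad \mathrm{Pair}_{L,n}=\mathrm{Law}(X,\mathbf 1[X\in L]),\quad X\sim\mathrm{Unif}(\{0,1\}^n).$$

The first is sampled approximately and the second exactly.

These results raise the question of whether revision removes the sequential cost of syntax in general. Context-free languages are the next case, and they include the nested structure found in programs. Known lower bounds for $\mathsf{AC}^0$ sampling do not settle the question, because their hard distributions come from error-correcting codes and extractors (Lovett & Viola, 2012; Viola, 2014; 2020). A context-free grammar, in contrast, lets any constituent be replaced by another of the same type and length. Such local changes are the kind that shallow samplers exploit.

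We give a negative answer for both distributions. Our main result (Theorem 3.1) provides, for each $\epsilon<1$, a context-free language for which every $\mathsf{AC}^0$ sampler has error greater than $\epsilon$ on $\mathrm{Word}_{L,n}$. The sampler may be nonuniform and may use any number of random bits. Our second result (Theorem 4.1) determines the round complexity of exactly sampling $\mathrm{Pair}_{L,n}$ for a simple linear language.

Table 1: Rounds for $\mathsf{AC}^0$ DLMs with revision. Our bounds allow any polynomial CoT budget.

| Distribution | Error | Language | Rounds | Reference |
|---|---|---|---|---|
| $\mathrm{Word}_{L,n}$ | any fixed $\epsilon>0$ | every regular $L$ | $\le2$ | Anonymous (2026) |
| | a small fixed $\epsilon>0$ | a linear $L$ | $\Omega(\log n/\log\log n)$ | Theorem 3.1 |
| | any fixed $\epsilon<1$ | a context-free $L_\epsilon$ | $\Omega(\log n/\log\log n)$ | Theorem 3.1 |
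| $\mathrm{Pair}_{L,n}$ | $0$ | every regular $L$ | $\le2$ | Anonymous (2026) |
| | $0$ | a linear $L$ | $\Theta(\log n/\log\log n)$ | Theorem 4.1 |

The main construction is a pattern-matching language with two features. First, longer patterns carry more entropy but are less likely to match. The uniform distribution therefore puts constant mass at the threshold, where the expected number of matches is constant. Second, each candidate match follows a reversible walk, so changing a few well-spread bits moves almost all candidates to new locations. A shallow sampler may preserve one chosen match, but it cannot control the accidental ones.

## 2 Preliminaries

This section fixes the sampling model and states the published tools that we use. Logarithms are base two.

### 2.1 DLM sampling model

We use the model of Anonymous (2026). A DLM starts with all output and CoT positions masked. In each round, an $\mathsf{AC}^0$ policy selects positions, and randomized-$\mathsf{AC}^0$ predictors independently draw a bit for each selected position. With **revision**, revealed positions may be selected again. The DLM **$\epsilon$-approximately samples** a distribution if its output is within total variation (TV) distance $\epsilon$ of it.

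With polynomially many CoT positions, $D$ rounds unroll into a circuit of depth $O(D)$ and size $D\cdot\mathrm{poly}(n)$ whose inputs are fair bits. Circuits have unbounded-fan-in AND and OR gates and NOT gates. Our lower bounds use only this unrolling. They therefore also cover remasking, and the constant-depth, constant-precision, polynomial-width Transformers of Li et al. (2024).

### 2.2 Context-free languages

A language is **context-free** if a nondeterministic pushdown automaton accepts it. It is **linear** if the automaton can be chosen so that it never pushes after it has begun to pop (Ginsburg & Spanier, 1966).

### 2.3 Restriction and concentration tools

A **$q$-restriction** independently leaves each variable free with probability $q$ and otherwise fixes it to a fair bit. A Boolean function is **$\Lambda$-critical** if, for all $q$ and all integers $a\ge1$, its $q$-restriction has decision-tree depth at least $a$ with probability at most $(q\Lambda)^a$.

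**Fact 2.1** (Håstad, 2014; Rossman, 2019; see Harsha et al., 2023)**.** *A circuit of depth $d$ and size $S\ge2$ computes a $(C_0\log S)^d$-critical function, where $C_0$ is an absolute constant.*

**Fact 2.2** (see O'Donnell, 2014)**.** *Let $A$ be a subset of the Boolean cube with density $\mu>0$.*

1. *Two independent uniform completions of one random $q$-restriction both lie in $A$ with probability at most $\mu^{1+q/2}$.*
2. *A uniform point of $A$ has, on average, at least $\log(1/\mu)$ neighbors outside $A$.*

**Fact 2.3** (Gavinsky et al., 2015)**.** *Let $Y$ be a sum of indicators that are functions of independent variables, with each variable affecting at most $b$ indicators. For $0<\eta<1$,*
$$\Pr[Y\le(1-\eta)\mathbb EY]\le\exp(-\eta^2\,\mathbb EY/(2b)).$$

## 3 Approximate Word Sampling Requires Superconstant Rounds

**Theorem 3.1.** *For every $0<\epsilon<1$, there are a binary context-free language $L$ and constants $c,C>0$ with the following property. For all sufficiently large $n$, every circuit of depth $d$ and size $S$ that samples $\mathrm{Word}_{L,n}$ within TV distance $\epsilon$ satisfies*
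$$(C\log(S+n))^{d+C}\ge n^c.\tag{1}$$
*Consequently, every DLM family with revision and a polynomial CoT budget that $\epsilon$-approximately samples $\mathrm{Word}_{L,n}$ uses $\Omega(\log n/\log\log n)$ rounds. If $\epsilon$ is below an absolute constant, $L$ can be chosen linear.*

The following heuristic example motivates the test used in the proof.

**Example.** Suppose a random instance has a Poisson number of solutions with mean $1/4$. Conditioned on having a solution, it has exactly one with probability about $0.88$. A sampler that plants one solution and leaves the others to chance produces a unique solution with probability about $e^{-1/4}\approx0.78$. We show that all shallow samplers suffer from such a gap.

### 3.1 The language

We use three disjoint alphabets.

- There are 8 **text letters**, each consisting of a walk bit, a start bit, and an exit bit.
- There are 8 **key letters**, each consisting of a walk bit and two unused bits.
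- There are 12 **padding letters**.

A **block** is a word $y_2\,w^{\mathrm{rev}}\,y_1\,u$. Here $y_1,y_2$ are padding words of lengths $k_1,k_2\ge1$, the key $w$ has length $m\ge1$, and the text $u$ has length $\ell\ge1$. Its **shape** is $(k_1,k_2,m,\ell)$. Write $k=k_1+k_2$ and $\nu=k+m+\ell$. Let $u_i,w_j$ denote the walk bits.

**The walk.** We call a text index a column and a key index a row. The walk from **start** $s\in[\ell]$ begins in cell $(s,1)$ with bit $\sigma=0$. In cell $(i,j)$ it performs the step

$$\sigma\leftarrow\sigma\oplus u_i\oplus w_j,\qquad (i,j)\leftarrow\begin{cases}(i+2,j+1)&\text{if }\sigma=0,\\(i+1,j+2)&\text{if }\sigma=1.\end{cases}\tag{2}$$

Its **exit** $e(s)$ is the column of its first cell beyond row $m$. For the analysis, we extend both sequences of walk bits by independent fair bits, so that all walks continue forever.

A start $s$ is **marked** if $s>k_1$ and the start bits in columns $s-k_1,\dots,s-1$ spell $10^{k_1-1}$. It is a **match** if, in addition, its **exit window** $e(s),\dots,e(s)+k_2-1$ lies in the text and the exit bits there spell $10^{k_2-1}$. Let $H$ be the number of matches. It does not depend on the extension. Define $L_0$ as the set of blocks with $H\ge1$.

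The language $L_0$ is linear. An automaton pushes $y_2w^{\mathrm{rev}}y_1$ and skips a guessed number of text letters. It pops $y_1$ while checking the start bits, pops the key while following (2), and pops $y_2$ while checking the exit bits.

For a constant $r$, the hard language is the concatenation $L_0^r$. The alphabets determine the block boundaries. The shape of a sequence of $r$ blocks is the tuple of their shapes.

To obtain a binary language $L$, encode each letter by five bits, with the walk, start, and exit bits appearing literally, and allow up to four trailing zeros. The length of an encoded word determines the number of trailing zeros. For the rest of this section, $n$ counts letters, which affects only constants.

We use two properties of the walk repeatedly.

**Reversibility.** The current cell and bit determine the previous cell and bit. At an exit, the row and bit form one of the pairs $(m+1,0)$, $(m+1,1)$, $(m+2,1)$. Hence each column is the exit of at most three starts.

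**Drift.** With uniform walk bits, $i-j$ changes by an independent fair sign at each step. By Hoeffding's inequality, with probability $1-\exp(-\Omega(\nu^{0.2}))$,
$$|i-j-s|\le\nu^{0.6}\quad\text{for every start $s$ and every cell $(i,j)$ of its walk up to the exit.}\tag{3}$$
In that case $|e(s)-s-m|\le\nu^{0.6}+2$.

### 3.2 Uniform words reach the matching threshold

Call a block shape **tuned** if
$$k=\lceil\log\nu\rceil,\qquad k_1,k_2\ge k/3,\qquad \lambda:=(\ell-m)2^{-k}\in[0.24,0.25].$$
For large $\nu$, a tuned shape has $m\ge\nu/5$. The probabilities $p_1=2^{-k_1}$ and $p_2=2^{-k_2}$ are then at most $\nu^{-1/3}$.

**Lemma 3.2.** *There is an absolute constant $\beta>0$ such that the following hold for large $\nu$ and $n$.*

1. *A uniform block of any tuned shape has $\Pr[H\ge1]\ge0.2$ and $\Pr[H=1\mid H\ge1]\ge0.85$.*
2. *A uniform length-$\nu$ word of $L_0$ has tuned shape with probability at least $2\beta$.*
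3. *For fixed $r$, all blocks of a uniform length-$n$ word of $L_0^r$ have length at least $n/\log n$ with probability $1-o(1)$.*

*Proof.* Fix walk bits satisfying (3). There are $\ell-m+o(\nu)$ starts whose two windows lie in the text, so $\mathbb EH=\lambda+o(1)$. Occurrences of $10^{a}$ at distinct positions are either independent or incompatible. By reversibility, each start shares its exit with at most two others. Thus
$$\mathbb E[H(H-1)]\le(\mathbb EH)^2+2p_1\mathbb EH=\lambda^2+o(1).$$
It follows that $\Pr[H\ge2]\le\lambda^2/2+o(1)$ and $\Pr[H\ge1]\ge\lambda-\lambda^2/2-o(1)$. Their ratio is at most $1/7+o(1)$. This proves part 1.

Each shape contains $8^\nu(3/2)^k$ blocks, and at most a fraction $\min\{1,\nu2^{-k}\}$ of them belong to $L_0$. Write the number of length-$\nu$ words of $L_0$ as $8^\nu A_\nu$, and put $\theta=\log(3/2)$. Then
$$A_\nu\le\nu\sum_{k\ge2}k(3/2)^k\min\{1,\nu2^{-k}\}=O(\nu^{1+\theta}\log\nu).$$
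There are $\Omega(\nu\log\nu)$ tuned shapes. By part 1, each contributes $\Omega(\nu^\theta)$ to $A_\nu$. This proves part 2 and gives $A_\nu=\Theta(\nu^{1+\theta}\log\nu)$.

The block lengths in $L_0^r$ have probability proportional to $\prod_iA_{\nu_i}$. The total weight is $\Theta(n^{r-1}(n^{1+\theta}\log n)^r)$. Only $O(n^{r-1}/\log n)$ tuples contain a length below $n/\log n$, and each has weight $O((n^{1+\theta}\log n)^r)$. This proves part 3. □

In a sequence of $r$ blocks of total length $n$, call a block **good** if it is tuned and has length at least $n/\log n$. Let $G$ count the good blocks, with $G=0$ for malformed words. A word **passes** if $G\ge\beta r$ and at least $0.825\,G$ of its good blocks have exactly one match.

For $G\ge\beta r$, define
$$\pi^+(G)=\Pr[\mathrm{Bin}(G,0.85)\ge0.825\,G],\qquad \pi^-(G)=\Pr[\mathrm{Bin}(G,0.8)\ge0.825\,G].$$
Set both to zero otherwise. Given its shape, a uniform word of $L_0^r$ has independent blocks, so it passes with probability at least $\pi^+(G)$.

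### 3.3 Local changes create accidental matches

Divide the key of a tuned block into $M=\lceil\log^2\nu\rceil$ consecutive **parts** of length $\lfloor m/M\rfloor$, leaving any remainder unassigned. Set
$$\alpha=1/2000,\qquad\gamma=\alpha/10.$$

**Lemma 3.3.** *Fix a tuned shape of large length $\nu$. Let $\delta$ flip at most $\nu^\alpha$ walk bits of the text and key, including at least one in every part of the key. For uniform walk bits $x$, with probability at least $1-\exp(-\nu^{0.05})$, all but $O(|\delta|\nu^{1-\alpha})$ starts $s$ satisfy*
$$|e_x(s)-e_{x\oplus\delta}(s)|>k.$$

Appendix A proves this lemma. The small failure probability is needed because a sampler may choose its changes as a function of the word.

Fix a shape with $G\ge\beta r$. The **data** of a word are the walk, start, and exit bits of its good blocks. They form a vector over $\mathbb F_2$ and determine whether the word passes. A linear space $V$ of data vectors is

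- **local** if at most $n^\gamma$ coordinates are nonzero anywhere on $V$;
- **spread** if its projection to each key part of each good block has at least $n$ elements.

**Proposition 3.4.** *Fix $r$ and $\eta>0$. For all but an $o(1)$ fraction of data vectors $x$, uniformly over shapes with $G\ge\beta r$, every local spread space $V$ satisfies*
$$\Pr_{v\in V}[x\oplus v\text{ passes}]\le\pi^-(G)+\eta.\tag{4}$$

*Proof.* Fix $V$ and put $t=\lceil n^{3\gamma}\rceil$. Call $(v_1,\dots,v_t)\in V^t$ **generic** if its members differ pairwise on every key part of every good block. Since $V$ is spread, a uniform tuple is generic with probability $1-O(t^2\log^2n/n)$.

Fix a generic tuple and draw $x$ uniformly. We call $x\oplus v_1,\dots,x\oplus v_t$ the **variants**. We claim that
$$\Pr_x\big[\text{at least }(\pi^-(G)+\eta/2)t\text{ variants pass}\big]\le e^{-\Omega(t)}.\tag{5}$$
To prove this, we expose the three kinds of bits of each good block in turn.

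**Walk bits.** Call a start $s>k_1$ **usable** if its start window avoids the support of $V$, and its $t$ exit windows are pairwise disjoint and lie in the text. Apply (3) to each variant and Lemma 3.3 to each pair of variants. Since $t^2n^\gamma\nu^{1-\alpha}=o(\nu)$, there are at least $(1-o(1))(\ell-m)$ usable starts, except with probability $e^{-\Omega(t)}$. Fix walk bits for which this holds.

Two distinct starts are **neighbors** if an exit window of one meets an exit window of the other, possibly in different variants. By reversibility, a start has $O(t^2k)$ neighbors.

**Start bits.** A usable start is marked either in all variants or in none. Call it **clean** if it is marked and none of its neighbors is marked in any variant. Markings of distinct starts in one variant are independent or incompatible. Hence a usable start is clean with probability at least
$$p_1\big(1-O(t^3kp_1)\big)=(1-o(1))p_1.$$

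The expected number of clean starts is therefore at least $(1-o(1))\lambda/p_2$, which is $\Omega(\nu^{1/3})$. Each start bit affects $O(t^2k^2)$ of the indicators. By Fact 2.3, there are at least $B=\lceil0.23/p_2\rceil$ clean starts, except with probability $e^{-\Omega(t)}$. Fix such start bits and choose $B$ clean starts.

**Exit bits.** The $Bt$ exit windows of the chosen starts are pairwise disjoint. In every variant, the exit windows of all other marked starts avoid them. Fix the exit bits outside the chosen windows. The number of matches in each variant is now a constant plus a $\mathrm{Bin}(B,p_2)$ variable. These variables are independent across variants and blocks. The probability of exactly one match is at most
$$\max\{(1-p_2)^B,\;Bp_2\}\le e^{-0.23}<0.8.$$
Thus the variants pass independently, each with probability at most $\pi^-(G)$. Hoeffding's inequality gives (5).

**All spaces at once.** If $x$ violates (4) for $V$, then with probability at least $1/2$ a uniform tuple is generic and satisfies the event in (5). Hence only an $e^{-\Omega(t)}$ fraction of vectors violate (4) for this $V$. There are at most $(3n+1)^{n^\gamma}2^{n^{2\gamma}}=e^{o(t)}$ local spaces. A union bound completes the proof. □

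### 3.4 Proof by reduction

We now reduce an arbitrary shallow sampler to local affine spaces. The combination of restrictions and hypercontractivity used here follows Viola (2014), which builds on Lovett & Viola (2012).

*Proof of Theorem 3.1.* Let $P$ be the uniform law on length-$n$ words of $L_0^r$, and let $Q$ be the output law of the circuit. Add $O(\log n)$ outputs that give the shape of its word or report that the word is malformed. There are only constantly many boundaries to locate, so this adds constant depth and polynomial size. By Fact 2.1, all outputs are $\Lambda$-critical for
$$\Lambda=(C\log(S+n))^{d+C}.$$
Assume $\Lambda\le n^{\gamma/4}$. We construct a set $T$ that distinguishes $P$ from $Q$.

**The distinguishing set.** Fix $\eta>0$. Call a word **exceptional** if its data violate (4) for some local spread space. Call it **heavy** if some key part of a good block, of length $b$, has the following property: with probability greater than $2^{-b/2}$, a sample from $Q$ has the same shape and the same walk bits on that part. Let $T$ consist of the passing words that are neither exceptional nor heavy.

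For a fixed shape and part, fewer than $2^{b/2}$ of the $2^b$ values can be heavy. Moreover, $b/2\ge n/\log^4n$. Together with Proposition 3.4, this shows that an $o(1)$ fraction of the data vectors are heavy or exceptional. Given the shape, the law of the data under $P$ is at most $5^r$ times the uniform law, by Lemma 3.2. Therefore
$$P(T)\ge\mathbb E_P\,\pi^+(G)-o(1).\tag{6}$$

**Restricting the sampler.** Apply a $q$-restriction to the seed, with $q=n^{\gamma/2-1}$. Criticality gives three bounds.

- The shape is nonconstant with probability $O(q\Lambda\log n)=o(1)$.
- Some output is neither a constant nor a literal with probability $O(nq^2\Lambda^2)=o(1)$.
- The expected number of nonconstant outputs is $O(nq\Lambda)=o(n^\gamma)$.

So, with probability $1-o(1)$, the shape is fixed and the data are uniform on a coset of a local space $V$. Call such restrictions **simple**.

Suppose a simple restriction has spread $V$. If any of its outputs lies in $T$, then (4) applies to the coset. Its conditional probability of producing a word in $T$ is therefore at most $\pi^-(G)+\eta$.

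Suppose instead that $V$ is not spread. Given one completion $U$ of the restriction, an independent completion $U'$ gives the same shape and agrees on some key part of a good block with probability at least $1/n$.

To bound this case, fix a block index and a part index, and group the seeds by the shape and the value of that part. A seed with output in $T$ belongs to a group of density at most $2^{-n/\log^4n}$. By Fact 2.2, the probability that $U$ has output in $T$ and $U'$ lies in the same group is at most $2^{-qn/(2\log^4n)}$. Summing over the indices, simple restrictions that are not spread contribute at most
$$n\cdot O(\log^2n)\cdot2^{-qn/(2\log^4n)}=o(1)$$
to $Q(T)$. Hence
$$Q(T)\le\mathbb E_Q\,\pi^-(G)+\eta+o(1).\tag{7}$$

**Choosing the number of blocks.** Given their lengths, the blocks under $P$ are independent. Lemma 3.2 and a Chernoff bound give $P(G<\beta r)\le e^{-\beta r/4}+o(1)$. For $G\ge\beta r$, both $1-\pi^+(G)$ and $\pi^-(G)$ are at most $e^{-\beta r/800}$. Thus (6) and (7) imply
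$$d_{\mathrm{TV}}(P,Q)\ge1-3e^{-\beta r/800}-\eta-o(1).$$
This exceeds $\epsilon$ when $r$ is a large constant and $\eta$ is a small one.

For $r=1$, the language is linear. Writing $\Delta=d_{\mathrm{TV}}(P,Q)$, we obtain
$$\Delta\ge0.85\,P(G=1)-0.8\,Q(G=1)-\eta-o(1)\ge0.1\beta-0.8\Delta-\eta-o(1).$$
Taking $\eta=\beta/200$ gives $\Delta>\beta/20$ for large $n$.

In either case, a sampler with the stated error must have $\Lambda>n^{\gamma/4}$, which proves (1). A DLM with $D\le\log n$ rounds and polynomial CoT unrolls to polynomial size and depth $O(D)$. Then (1) gives $D=\Omega(\log n/\log\log n)$. □

## 4 Tight Round Complexity for Exact Pair Sampling

For exact sampling of input–output pairs, a simpler language suffices. Define
$$\mathrm{IP}(w)=\bigoplus_{i\le|w|/2}w_iw_{|w|+1-i},\qquad L_{\mathrm{IP}}=\{0^jw:j\ge0,\ \mathrm{IP}(w)=1\}.$$
This language is linear. An automaton skips some zeros, guesses the middle of $w$, and keeps the parity in its finite control while popping.

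**Theorem 4.1.** *Every DLM family with revision and a polynomial CoT budget that exactly samples $\mathrm{Pair}_{L_{\mathrm{IP}},n}$ uses $\Omega(\log n/\log\log n)$ rounds. With a suitable polynomial CoT budget, $O(\log n/\log\log n)$ rounds suffice even without revision.*

The lower bound finds a code-like set among the rejected words. Put $t=\lfloor\sqrt n\rfloor$ and $\Delta=\lfloor t/\log(n+1)\rfloor$. Let $A$ be the set of rejected length-$n$ words with prefix $0^t1$. Let $J$ contain the positions within distance $3t$ of $1$, $n/2$, or $n$. Call $x\in A$ **isolated** if every other word of $A$ that agrees with $x$ on $J$ differs from it in more than $\Delta$ positions.

**Lemma 4.2.** *For large $n$, we have $|A|=2^{n-2t-2}$, and at least half of $A$ is isolated.*

*Proof.* A word with prefix $0^t1$ is rejected exactly when
$$F_j(x):=\bigoplus_{i<i',\ i+i'=n+1+j}x_ix_{i'}=0\qquad(0\le j\le t).$$
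With this prefix, $F_j$ is $x_{n-t+j}$ plus a function of earlier bits. So the bits $x_{t+2},\dots,x_{n-t-1}$ are free and determine the rest. This gives the count.

For a nonzero vector $\delta$ supported outside $J$,
$$F_j(x\oplus\delta)\oplus F_j(x)=F_j(\delta)\oplus\bigoplus_{i:\delta_i=1}x_{n+1+j-i}.$$
These $t+1$ affine forms involve only free bits. Their largest indices are distinct, so they are independent. Hence $x\oplus\delta\in A$ for a $2^{-t-1}$ fraction of $x\in A$. There are at most $(n+1)^\Delta\le2^t$ vectors of weight at most $\Delta$, and a union bound finishes the proof. □

**Lemma 4.3.** *If the indicator of a set of density $\mu>0$ is $\Lambda$-critical, with $\Lambda\ge1$, then a uniform point of the set has $O(\Lambda\log(4/\mu))$ neighbors outside it on average.*

*Proof.* Choose a uniform point of the cube and free each coordinate with probability $q=1/(2\Lambda)$. If the point has at least $a$ sensitive coordinates, then at least $\lfloor qa\rfloor$ of them are freed with probability at least $1/2$. The restricted function then has decision-tree depth at least $\lfloor qa\rfloor$. So points with at least $a$ sensitive coordinates have density at most $4\cdot2^{-qa}$. Now sum $\min\{1,(4/\mu)2^{-qa}\}$ over $a\ge1$. □

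*Proof of Theorem 4.1.* Consider an exact sampler of depth $d$ and size $S$. Let $E$ be the set of seeds whose output has prefix $0^t1$ and label $0$. Its density is $2^{-2t-2}$, and a uniform seed in $E$ produces a uniform word of $A$.

The seeds producing any fixed word have density $2^{-n}$. By Fact 2.2, they have on average at least $n$ neighbors with a different output. When the word is isolated, each such neighbor leaves $E$, changes a position in $J$, or changes more than $\Delta$ positions.

Choose a set $J'$ by drawing $\lceil n/\Delta\rceil$ positions independently. It meets any fixed set of more than $\Delta$ positions with probability at least $1/2$. Partition $E$ into classes according to the output on $J\cup J'$. By Lemma 4.2, for some choice of $J'$, a uniform seed in $E$ has on average at least $n/4$ neighbors outside its class.

Each class is a conjunction of output literals. It is therefore $\Lambda$-critical for $\Lambda=O(\log(S+n))^{d+2}$. For a uniform seed in $E$, the density $\mu$ of its class satisfies
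$$\mathbb E\log(1/\mu)\le2t+2+|J\cup J'|=O(\sqrt n\log n).$$
Lemma 4.3 gives $n/4\le O(\Lambda\sqrt n\log n)$. Thus $\Lambda=\Omega(\sqrt n/\log n)$, and unrolling yields the round lower bound.

For the upper bound, sample $X$ in the first round. In fresh CoT positions, compute $\mathrm{IP}$ of every suffix using parity trees of fan-in $\lceil\log n\rceil$. Each layer takes one $\mathsf{AC}^0$ round, and the mask pattern identifies the current layer. The last round checks whether some suffix preceded only by zeros has value $1$. □

## 5 Related Work

**Rounds and revision in DLMs.** Jiang et al. (2026) analyze DLMs as circuits and separate revision from its absence using parity. Anonymous (2026) is the closest work and supplies our model and both sampling tasks. Its lower bounds concern models without revision, as do the information-theoretic bounds of Wen et al. (2026).

**Lower bounds for sampling.** Viola (2012) develops the complexity theory of distributions. Lovett & Viola (2012) show that good codes are hard for $\mathsf{AC}^0$ samplers. Section 4 adapts their comparison of sensitivity with distance to a rare event. Viola (2014; 2020) and Byramji et al. (2026) obtain hard distributions from extractors. Proposition 3.4 plays the role of an extractor theorem, but it is one-sided because a sampler may preserve a planted match. The difference between planting a solution and conditioning on its existence is familiar from random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008).

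**Uniform generation from grammars.** Goldwurm et al. (2001) give polynomial-size uniform generators of depth $O(\log^2n)$ for languages accepted in polynomial time by one-way auxiliary pushdown automata of polynomial ambiguity. Our automaton for $L_0^r$ has at most $n^r$ accepting runs, so the hard languages lie in their class. We know of no earlier constant-error $\mathsf{AC}^0$ sampling lower bound for a fixed context-free language.

## 6 Conclusion

With $\mathsf{AC}^0$ rounds and polynomial CoT, constant-round sampling by revision does not extend from regular languages to all context-free languages. For uniform words, the failure persists at any prescribed constant error below one. For exact input–output pairs, a linear language requires $\Theta(\log n/\log\log n)$ rounds whether or not revision is available.

The hard language in Theorem 3.1 depends on the error tolerance, and its exponent is small. Both arguments rely on ambiguity. They give no lower bound for unambiguous grammars, for words weighted by their number of derivations, or for rounds with threshold gates.

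## Reproducibility Statement

Section 2 states the model and the cited tools. Lemma 3.3 is proved in Appendix A. All other new results are proved in Sections 3 and 4.

## AI Use Statement

An AI system developed the results and wrote this manuscript. The proofs have not been independently refereed.

## A Separation of Reversible Walks

This appendix proves Lemma 3.3. Appendix A.1 shows that walks which are apart keep moving relative to each other. Appendix A.2 shows that they are unlikely to be close at a prescribed row or column. Appendix A.3 shows that flipped key bits split them, and Appendix A.4 combines these estimates over all starts.

Throughout, put
$$h=\lceil\nu^{0.1}\rceil,\qquad g=\lceil\nu^{0.5}\rceil,\qquad R=\nu^{0.6}.$$
Let $W_s$ and $W'_s$ be the walks from $s$ under $x$ and $x\oplus\delta$. A **line** is a row or a column. It is **flipped** if $\delta$ changes its bit. A step of $W_s$ is **shared** if $W'_s$ takes the same step from the same cell.

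If an unshared step is followed by a shared step, the cell between them lies on a flipped line. Indeed, the two walks enter that cell with different bits and leave it with the same bit.

### A.1 Relative motion

Let $(a_j,b_j)$ be the first cell of $W_s$ in a row at least $j$, so that $b_j\in\{j,j+1\}$. Define $(a'_j,b'_j)$ likewise for $W'_s$. Set
$$X_j=(a_j-b_j)-(a'_j-b'_j),\qquad \xi_j=X_{j+1}-X_j.$$

Fix all text bits and expose the key bits in order. Both cells are known before $w_j$ is exposed. Each walk that visits row $j$ changes its offset by a fair sign. Thus $X_j$ is a martingale with $|\xi_j|\le2$.

Rule (2) is symmetric in the two coordinates, up to the names of the moves. So there is a corresponding martingale indexed by the columns $i\ge s$, obtained by fixing the key and exposing the text.

**Lemma A.1.** *With probability $1-e^{-\Omega(h)}$, the following holds for every start and every interval of $h$ rows within $[2\nu]$. If no shared step leaves from these rows, then at least $h/8$ of them have $\xi_j\ne0$. The same holds for intervals of columns within $[s,2\nu]$.*

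*Proof.* Process the rows in order, exposing a text or key bit only when one of the two walks reads it. There are three cases for a visited row.

- If exactly one walk visits it, then $\xi_j\ne0$.
- If both visit it in different columns, the bit of the larger column has not been read. Their moves therefore differ with conditional probability $1/2$.
- If both visit the same cell, then their moves differ or the step is shared.

A walk never skips two consecutive rows. Hence each pair of rows produces a nonzero increment or a shared step with conditional probability at least $1/2$. Apply a Chernoff bound, then a union bound over starts and intervals. The argument for columns is symmetric. □

### A.2 Approaching a prescribed line

Polynomial small-ball bounds for martingales are studied by Armstrong & Zeitouni (2016). We prove the version needed here, which uses a random clock and the realized increments.

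For a column $Z$, define
$$z_j=2(Z-a_j)+(b_j-j)+h^2.$$
This quantity is known before $w_j$ is exposed, and it decreases by $1$ or $4$ in each row. Let $j_0$ be the first index with $z_j\le g$, and let $j_1$ be the first with $a_j\ge Z$. Let $\mathrm{Near}(s,Z)$ be the event that

1. the clock initially exceeds $g$, and $[j_0,j_1]$ lies in the **range** $[Z-s-2R,\,Z-s+2R]$;
2. every $h$ consecutive indices in $[j_0,j_1)$ include at least $h/8$ with $\xi_j\ne0$;
3. $|X_{j_1}|\le h$.

For a row $Z$, define $\mathrm{Near}(s,Z)$ by exchanging the coordinates. Its range is the column interval $[s+Z-2R,\,s+Z+2R]$.

**Lemma A.2.** *Let $Z$ be a column, and fix the text bits. The event $\mathrm{Near}(s,Z)$ is determined by the key bits up to the end of its range. Given the key bits before its range, it has probability at most $\nu^{-\alpha}$. The symmetric statement holds for a row $Z$.*

*Proof.* The first assertion follows from condition 1. For the second, condition on the history at the stopping time $j_0$, which we may assume lies in the range. Put $\omega_j=1/(16z_j)$. For $j_0\le j<j_1$, we have $z_{j-1}\ge z_j+1$, so
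$$\omega_j-\omega_{j-1}\ge\frac1{16z_j(z_j+1)}\ge8\omega_j^2.$$
Define
$$Y_j=\exp\Big(-\omega_{j-1}X_j^2+\sum_{j_0\le l<j}\omega_l\xi_l^2\Big).$$
Then
$$Y_{j+1}/Y_j=\exp\big(-(\omega_j-\omega_{j-1})X_j^2-2\omega_jX_j\xi_j\big).$$
Hoeffding's lemma bounds the conditional expectation of $\exp(-2\omega_jX_j\xi_j)$ by $\exp(8\omega_j^2X_j^2)$. Thus $Y_j$, stopped at $j_1$, is a nonnegative supermartingale with $Y_{j_0}\le1$.

We have $h^2\le z_{j_1-l}\le h^2+4l$ for $1\le l\le j_1-j_0$. Since $z_{j_0}>g-4$, it follows that $j_1-j_0\ge g/5$. On $\mathrm{Near}(s,Z)$, count intervals of $h$ indices backward from $j_1$ to get
$$\ln Y_{j_1}\ge-\frac1{16}+\sum_{l=1}^{\lfloor g/(5h)\rfloor}\frac{h/8}{16(h^2+4lh)}\ge\frac1{512}\ln\frac g{h^2}-O(1).$$
Markov's inequality bounds the probability by $O(\nu^{-0.3/512})$. This is at most $\nu^{-\alpha}$ for large $\nu$. □

### A.3 Splitting at a flipped row

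For a row $\tau\ge3$, let $\mathrm{Split}(s,\tau)$ be the event that, for some $i$,

- $W_s$ steps from $(i,\tau-1)$ to $(i+2,\tau)$, and
- $W'_s$ does not step from $(i+1,\tau-2)$ to $(i+2,\tau)$.

Suppose this event occurs, row $\tau$ is flipped, and column $i+2$ is not flipped. Then the step of $W_s$ leaving row $\tau$ is unshared. Indeed, if $W'_s$ visits $(i+2,\tau)$, it enters with the same bit as $W_s$ and leaves with the opposite bit.

**Lemma A.3.** *Fix the key. Let $i_0$ be the column of the first cell of $W_s$ in row $\tau-2$ or $\tau-1$. Given the text bits before $i_0$, the event $\mathrm{Split}(s,\tau)$ has probability at least $1/8$. It is determined by the text bits up to $i_0+3$.*

*Proof.* If the cell is in row $\tau-2$, then $W_s$ moves to row $\tau-1$ with probability $1/2$. From a cell $(i,\tau-1)$, it moves to $(i+2,\tau)$ with probability $1/2$. The bits up to column $i$ determine whether $W'_s$ visits $(i+1,\tau-2)$. If it does, the fresh bit $u_{i+1}$ makes it avoid the forbidden step with probability $1/2$. □

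### A.4 Counting the exceptional starts

**Lemma A.4.** *Let at most $\nu$ events be indexed by the vertices of a graph of maximum degree at most $\nu^{0.7}$. Suppose that, for every independent set $I$, the events in $I$ all occur with probability at most $\nu^{-\alpha|I|}$. For large $\nu$, fewer than $3\nu^{1-\alpha}$ events occur, except with probability $2^{-h}$.*

*Proof.* If at least $3\nu^{1-\alpha}$ events occur, greedy selection gives at least $(2\nu^{1-\alpha})^h$ ordered independent $h$-tuples of occurring events. The expected number of such tuples is at most $\nu^{(1-\alpha)h}$. Apply Markov's inequality. □

**Lemma 3.3** (Restated)**.** *Fix a tuned shape of large length $\nu$. Let $\delta$ flip at most $\nu^\alpha$ walk bits of the text and key, including at least one in every part of the key. For uniform walk bits $x$, with probability at least $1-\exp(-\nu^{0.05})$, all but $O(|\delta|\nu^{1-\alpha})$ starts $s$ satisfy $|e_x(s)-e_{x\oplus\delta}(s)|>k$.*

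*Proof.* **Selecting rows.** Consider the key parts numbered $2,5,8,\dots$, up to $M-2$. In each, begin at a flipped row and move to the next flipped row for as long as the gap is at most $2g$. Since $2g|\delta|=o(m/M)$, this process stops in the same part or the next one. We obtain a set $\mathcal T$ of at least $M/3-2$ flipped rows, more than $5R$ apart. Each $\tau\in\mathcal T$ satisfies $3\le\tau\le m-2g$, and no row in $(\tau,\tau+2g]$ is flipped.

Let $\mathcal Z$ consist of all flipped lines together with row $m+1$. We discard three kinds of starts.

**Starts with a nearby flipped column.** Discard $s$ if $|s+\tau-Z|\le3R$ for some $\tau\in\mathcal T$ and some flipped column $Z$. There are $O(M|\delta|R)$ such starts.

**Starts with a close approach.** Discard $s$ if $\mathrm{Near}(s,Z)$ occurs for some $Z\in\mathcal Z$. For fixed $Z$, starts more than $5R$ apart have disjoint ranges. Exposing these ranges in order multiplies the bounds of Lemma A.2. By Lemma A.4, each $Z$ discards fewer than $3\nu^{1-\alpha}$ starts, except with probability $2^{-h}$.

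**Starts that never split.** Let $\mathrm{Miss}(s,\tau)$ be the event that the column $i_0$ of Lemma A.3 is within $2R$ of $s+\tau$ and $\mathrm{Split}(s,\tau)$ fails. Discard $s$ if $\mathrm{Miss}(s,\tau)$ occurs for every $\tau\in\mathcal T$.

Join distinct starts $s,s'$ if $|s+\tau-s'-\tau'|\le5R$ for some $\tau,\tau'\in\mathcal T$. This graph has degree $O(M^2R)\le\nu^{0.7}$. For an independent set $I$, the column intervals $[s+\tau-2R,\,s+\tau+2R+3]$, with $s\in I$ and $\tau\in\mathcal T$, are pairwise disjoint. Expose the text in order. By Lemma A.3, all starts in $I$ are discarded with probability at most
$$(7/8)^{|\mathcal T||I|}\le\nu^{-\alpha|I|}.$$
Lemma A.4 applies again.

Altogether, with probability at least $1-\exp(-\nu^{0.05})$, only $O(|\delta|\nu^{1-\alpha})$ starts are discarded, and both (3) and the conclusion of Lemma A.1 hold. Assume this, and let $s$ be a remaining start.

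**The walks split.** By (3), the location requirement in every event $\mathrm{Miss}(s,\tau)$ holds. So $\mathrm{Split}(s,\tau)$ occurs for some $\tau\in\mathcal T$. The cell of $W_s$ in row $\tau$ is within $R$ of column $s+\tau$, and hence its column is not flipped. Therefore the step leaving that cell is unshared.

**They do not rejoin.** Suppose a later step, leaving a row at most $m$, is shared, and take the first such step. Its initial cell lies on a flipped line $Z$. That cell is beyond row $\tau+2g$. If $Z$ is a row, this follows from the choice of $\tau$. If $Z$ is a column, it follows from (3) and $|s+\tau-Z|>3R$.

We check that $\mathrm{Near}(s,Z)$ occurs. Its clock initially exceeds $g$, and its index interval has length at most $g$. So (3) gives condition 1. The steps of $W_s$ in that interval come after row $\tau$ and before the shared step. They are unshared, so Lemma A.1 gives condition 2. At the final index, the next cell of $W_s$ is the common cell, and the next cell of $W'_s$ is that cell or its predecessor. Thus $|X|\le1$, which gives condition 3. This contradicts the choice of $s$.

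**The exits are far apart.** Now take $Z$ to be row $m+1$. Conditions 1 and 2 of $\mathrm{Near}(s,Z)$ hold for the same reasons. At the final column index, the next cell of $W_s$ is its exit cell.

Suppose the two exits differ by at most $h/4$. Then the next cell of $W'_s$ is within $h/4+1$ steps of its own exit cell. The offsets of the two exit cells differ by at most $h/4+1$. Hence $|X|\le h/2+2\le h$, and $\mathrm{Near}(s,Z)$ occurs, again a contradiction. Therefore
$$|e_x(s)-e_{x\oplus\delta}(s)|>h/4>k.\qquad\square$$
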